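# Reliability and U-Shapes in Minimal Concept Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal concept of a language within an indexed family is an inclusion-minimal member containing it. Jain showed that minimal concepts may be identifiable from positive data without being identifiable reliably, that is, with divergence whenever none exists. We ask how this failure shows itself on the members of the family. We prove that a machine can identify minimal concepts reliably if and only if some machine, using an indexed hypothesis space of its choice, identifies them without ever abandoning a correct conjecture (a U-shape). We then count U-shapes with ordinals, separately for each member. Every indexed family whose minimal concepts a machine can identify admits a recursive ordinal bound. For all recursive ordinals $\beta\le\alpha$, some indexed family has least bound $\beta$ for arbitrary learners and $\alpha$ for machines. When minimal concepts are unique, an iterated tell-tale condition gives the least bound for arbitrary learners exactly.

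## 1 Introduction

In Gold's model [Gol67], a learner reads an enumeration of a language and must converge to a description of it. Mukouchi [Muk94] allowed the language to lie outside the given indexed family $\mathcal L$. The learner must then converge to a *minimal concept*, an inclusion-minimal member of $\mathcal L$ containing the language, provided that one exists. The learner is *reliable*, in the tradition of Minicozzi [Min76], if it diverges when none exists. Answering a question of Mukouchi, Jain [Jai98] constructed a family whose minimal concepts can be identified, but not reliably.

Reliability constrains a learner only on inputs that have no correct answer. One might therefore expect Jain's phenomenon to be invisible on the members of $\mathcal L$. Is it? And can one family be further from reliability than another?

The following example suggests an answer. Let $W$ consist of the empty word and the binary words ending in $1$. For $w\in W$, let $L_w$ contain the prefixes and the extensions of $w$. Then $L_w\subseteq L_v$ iff $v$ is a prefix of $w$. A machine identifies minimal concepts by choosing the longest $w\in W$ that is a prefix of some datum and is prefix-comparable with every datum.

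Now run any successful learner on $0^*$. It must at some point conjecture $\{0,1\}^*$. The data read by then lie in some $L_{0^n1}$, and continuing with that language forces it to withdraw the conjecture. Continuing with all remaining words forces it to return. So on an enumeration of the member $\{0,1\}^*$ the learner is right, then wrong, then right again. This pattern is called a *U-shape*.

We show that U-shapes account exactly for the failure of reliability, and that they measure its extent.

* An indexed family is reliably minimally identifiable by a machine iff it is minimally identifiable by a machine without U-shapes, using some indexed hypothesis space (Theorem 1).
* Whenever a machine identifies minimal concepts, some machine does so with a recursive ordinal bound on the U-shapes for each member (Theorem 2).
* If minimal concepts are unique and learners need not be computable, the optimal bound for each member is given by an explicit recursion. When the family is minimally identifiable, one learner attains all these bounds (Theorem 3).
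* Every pair $\beta\le\alpha$ of recursive ordinals occurs as the optimal bounds for arbitrary learners and for machines (Theorem 4).

The two criteria separated in [Jai98] are thus the bottom level and the union of a strict hierarchy of length $\omega_1^{\mathrm{CK}}$.

For ordinary identification in the limit, with arbitrary grammars as hypotheses, Baliga, Case, Merkle, Stephan and Wiehagen [BCM+08] proved that U-shapes can always be avoided. They are necessary under the weaker requirements of behaviourally correct and vacillatory convergence [BCM+08, CCJS08]. For the role of the hypothesis space in learning indexed families under such restrictions, see [JSY08, BBD+20]. Our learners have unrestricted memory and converge to a single index. Their U-shapes are forced by the obligation to approximate languages outside the family.

Approximation from above was also studied by Kobayashi and Yokomori [KY95]. Recently, Høgsgaard and Pabbaraju [HP26] considered minimal identification from random samples. They obtain nearly exponential rates when the support contains a tell-tale, in the sense of Angluin [Ang80], of an optimal language. Condition (3) of Theorem 1 is an effective counterpart of that assumption.

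We borrow several techniques: stabilizing sequences [BB75], ordinal counters [FS93], and the "poisoning" of refuted conjectures [BCM+08, CK16]. The construction in Theorem 4 iterates Jain's device of using a descending chain to deprive a finite set of minimal concepts.

## 2 Preliminaries

A *language* is a nonempty subset of the set $N$ of natural numbers. The symbol $\subset$ means proper inclusion, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. An *indexed family* $\mathcal L=L_0,L_1,\dots$ is a sequence of languages for which $x\in L_i$ is decidable in $i$ and $x$. We call the $L_i$ its *members*. We fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial recursive functions, and identify finite objects with their codes.

SEQ is the set of nonempty finite sequences over $N$. The set of entries of a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. We write $|\sigma|$ for its length, $\sigma^-$ for $\sigma$ without its last entry, and $\preceq,\prec$ for the prefix and proper prefix relations. A *text for* $X$ is an infinite sequence $T$ with content $X$. Its prefix of length $n$ is $T[n]$.

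A *learner* is a total function $\mathbf M:\mathrm{SEQ}\to N$ together with a *hypothesis space* $H_0,H_1,\dots$ of subsets of $N$. Its *conjecture* at $\sigma$ is $H_{\mathbf M(\sigma)}$. A learner is a *machine* if the function $\mathbf M$ is recursive. A hypothesis space is *indexed* if it is uniformly recursive. The learner *converges* on $T$ if $\mathbf M(T[n])$ is eventually constant, and *diverges* otherwise.

**Definition 1** [Muk94, Ang80] A member $L$ of $\mathcal L$ is a *minimal concept* of a language $X$ if $X\subseteq L$ and no member $L'$ satisfies $X\subseteq L'\subset L$. If in addition $X$ is finite, it is a *tell-tale* for $L$. We write $\mathcal D$ for the class of languages having a minimal concept.

Each member is its own only minimal concept. If $F$ is a tell-tale for $L$ and $F\subseteq X\subseteq L$, then $L$ is a minimal concept of $X$.

**Definition 2** [Muk94] A learner *minimally identifies* $\mathcal L$ if, on every text for every $X\in\mathcal D$, it converges to an index of a minimal concept of $X$. It does so *reliably* if it also diverges on every text for every language outside $\mathcal D$.

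For machines with hypothesis space $\mathcal L$, these are the minimal and reliable minimal **TxtEx** criteria of [Jai98].

**Definition 3** Let $L$ be a member. A sequence $\sigma$ over $L$, with $|\sigma|\ge2$, is a *retraction of $L$* by $\mathbf M$ if
$$H_{\mathbf M(\sigma^-)}=L\ne H_{\mathbf M(\sigma)}.$$
A learner is *non-U-shaped* if it retracts no member.

Every retraction of $L$ extends to a text for $L$, on which a successful learner must return to $L$. So for successful learners this is the usual notion of [BCM+08], imposed only on texts for members.

**Definition 4** Let $\alpha$ be an ordinal. A learner is *$\alpha$-bounded at $L$* if there is a map $f$ from its retractions of $L$ to the ordinals below $\alpha$ such that $\sigma\prec\tau$ implies $f(\sigma)>f(\tau)$. It is *$\alpha$-bounded* if this holds at every member.

Let $u(\mathcal L)$ be the least $\alpha$, if any, such that an $\alpha$-bounded learner minimally identifies $\mathcal L$. Define $u_{\mathrm{eff}}(\mathcal L)$ likewise, using machines with indexed hypothesis spaces.

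Being $0$-bounded means being non-U-shaped. For finite $n$, being $n$-bounded means abandoning the correct language at most $n$ times on each text for a member.

A sequence $\tau\in\mathrm{SEQ}$ is *stabilizing* for a partial function $\varphi$ on $X$ if $\tau$ is over $X$ and $\varphi$ does not take two different values on the sequences $\tau'\succeq\tau$ over $X$.

**Proposition 1** [BB75] *Suppose $\mathbf M$ minimally identifies $\mathcal L$ and $X\in\mathcal D$. Every finite sequence over $X$ extends to a stabilizing sequence for $\mathbf M$ on $X$. At any such stabilizing sequence, $\mathbf M$ conjectures a minimal concept of $X$.*

Proof. If there were no such extension, we could alternately force a change of index and append the next element of $X$. This would give a text for $X$ on which $\mathbf M$ diverges. For the second assertion, extend the stabilizing sequence to a text for $X$. ■

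We also use a standard consequence of Spector's boundedness theorem: the rank of a well-founded arithmetical relation on $N$ is a recursive ordinal (see [Sac90]).

## 3 Main Results

We begin with the equivalence between reliability and the absence of U-shapes.

**Theorem 1** *The following are equivalent for an indexed family $\mathcal L$.*

*(1) Some machine with hypothesis space $\mathcal L$ reliably minimally identifies $\mathcal L$.*

*(2) Some non-U-shaped machine with an indexed hypothesis space minimally identifies $\mathcal L$.*

*(3) There is a $\Sigma^0_2$ set $S$ of pairs $(F,i)$, with $F$ a tell-tale for $L_i$, such that every $X\in\mathcal D$ satisfies $F\subseteq X\subseteq L_i$ for some $(F,i)\in S$.*

*(4) Some machine with an indexed hypothesis space reliably minimally identifies $\mathcal L$ and has the following properties on every text $T$.*

* *(a) Once it conjectures a minimal concept of $\mathrm{content}(T)$, it never changes its index.*
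* *(b) Once it leaves an index, it never again conjectures the language of that index.*

*The equivalence also holds with arbitrary learners in place of machines, arbitrary hypothesis spaces in (2) and (4), and an arbitrary set $S$ in (3).*

Proof. (1) ⇒ (3). Let $S$ consist of the pairs $(\mathrm{content}(\sigma),\mathbf M(\sigma))$ such that $\sigma$ is stabilizing for $\mathbf M$ on $\mathrm{content}(\sigma)$. This set is $\Sigma^0_2$. If $(F,i)\in S$, then $\mathbf M$ converges to $i$ on a text for $F$. Reliability gives $F\in\mathcal D$, so $L_i$ is a minimal concept of $F$. For $X\in\mathcal D$, a stabilizing sequence on $X$ supplies the required pair, by Proposition 1.

(2) ⇒ (3). Let
$$S=\{(\mathrm{content}(\sigma),i)\mid \sigma\in\mathrm{SEQ},\ \mathrm{content}(\sigma)\subseteq L_i=H_{\mathbf M(\sigma)}\}.$$
Equality of uniformly recursive sets is $\Pi^0_1$, so $S$ is $\Sigma^0_2$. Suppose $\sigma$ and $i$ are as displayed and $\mathrm{content}(\sigma)\subseteq L_j\subset L_i$. On a text for $L_j$ extending $\sigma$, the machine must retract $L_i$, which is impossible. Hence $\mathrm{content}(\sigma)$ is a tell-tale for $L_i$. For $X\in\mathcal D$, any sufficiently long prefix of a text for $X$ supplies the required pair.

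(4) ⇒ (2). A retraction of $L$, extended to a text for $L$, would violate (a).

It remains to derive (1) and (4) from (3). Write
$$S=\{(F_c,i_c)\mid(\forall s)R(c,s)\},$$
where $R$ and $c\mapsto(F_c,i_c)$ are recursive. Call $c$ *sound* if $(\forall s)R(c,s)$. Call $c$ *active at $\sigma$* if
$$c\le|\sigma|,\qquad F_c\subseteq\mathrm{content}(\sigma)\subseteq L_{i_c},\qquad(\forall s\le|\sigma|)R(c,s).$$
Define a recursive function $g$ on SEQ by the first applicable rule.

1. If $|\sigma|\ge2$, $g(\sigma^-)=2c$, and $c$ is active at $\sigma$, let $g(\sigma)=2c$.
2. If some $c$ is active at $\sigma$, let $g(\sigma)=2c$ for the least such $c$.
3. Let $g(\sigma)=2|\sigma|+1$.

**Claim 1** *On a text for $X$, the function $g$ never returns to a value it has left. It converges iff $X\in\mathcal D$. In that case its limit is $2c$, where $c$ is sound and $L_{i_c}$ is a minimal concept of $X$.*

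Proof. Call $c$ *good* if it is sound and $F_c\subseteq X\subseteq L_{i_c}$. By (3), a good $c$ exists iff $X\in\mathcal D$, and $L_{i_c}$ is then a minimal concept of $X$. The times at which a given $c$ is active form an interval, which is infinite iff $c$ is good.

The value $2c$ is left only when this interval ends, and each odd value is used at most once. This proves the first assertion. If $g$ converges, its limit must be $2c$ for a good $c$. Conversely, once a good $c$ is active, every newly chosen value is at most $2c$. So only finitely many further changes occur. □

For (1), output $i_c$ when $|\sigma|\ge2$ and $g(\sigma^-)=g(\sigma)=2c$, and output $|\sigma|$ otherwise. This machine converges correctly when $g$ converges. Its outputs are unbounded when $g$ diverges.

For (4), put
$$Z_n=\{2\langle j,x\rangle\mid 2\langle j,x\rangle\notin L_j\}\cup\{2\langle n,x\rangle+1\mid x\in N\}.$$
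Each $Z_n$ differs in infinitely many places from every member and from every other $Z_{n'}$. Let $H_n=Z_n$ for odd $n$. Let $H_{2c}$ agree with $L_{i_c}$ at $x$ if $(\forall s\le x)R(c,s)$, and with $Z_{2c}$ at $x$ otherwise.

This hypothesis space is indexed. If $c$ is sound, then $H_{2c}=L_{i_c}$. Every other $H_n$ is a finite variant of $Z_n$, so it is not a member and has no other index. By Claim 1, $g$ with this space reliably minimally identifies $\mathcal L$.

If $g$ conjectures a minimal concept of $X=\mathrm{content}(T)$, then its value is $2c$ with $c$ sound and active and $X\subseteq L_{i_c}$. Thus $c$ stays active, which proves (a).

For nonmembers, (b) follows from Claim 1 and the uniqueness of their indices. An index of a member $L$ is left only when a datum outside $L$ has appeared. From then on no $c$ with $L_{i_c}=L$ is active. This proves (b) for members.

For the noneffective version, use the same proof with $R(c,s)$ meaning $(F_c,i_c)\in S$, where $c\mapsto(F_c,i_c)$ lists all pairs. ■

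**Remark.** In (2), the hypothesis space must be allowed to contain nonmembers. The usual example against conservative learning shows this (see [Ang80, ZL95]). Take the languages $A_e=\{\langle e,x\rangle\mid x\in N\}$. Add $A_{e,j}=\{\langle e,x\rangle\mid x\le j\}$ whenever $\varphi_e(e)$ halts and takes at least $j$ steps. The set $\{\langle e,j\rangle\}$ is a tell-tale for $A_{e,j}$ if that language was added, and for $A_e$ otherwise. These tell-tales give (3).

Suppose a machine as in (2) conjectured only members. Search for a $j$ such that its conjecture on $\langle e,0\rangle,\dots,\langle e,j\rangle$ includes $A_{e,j+1}$. The search ends because the machine identifies $A_e$. By the proof of (2) ⇒ (3), $A_{e,j}$ is not a member. Hence $\varphi_e(e)$ halts in fewer than $j$ steps or never, which decides the halting problem.

A successful learner may diverge on a language outside $\mathcal D$, and so could retract one member infinitely often along a single text. The next theorem shows that this can always be prevented.

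**Theorem 2** *Let $\mathcal L$ be an indexed family. If a machine with an indexed hypothesis space minimally identifies $\mathcal L$, then so does an $\alpha$-bounded machine with hypothesis space $\mathcal L$, for some recursive ordinal $\alpha$. If an arbitrary learner minimally identifies $\mathcal L$, then $u(\mathcal L)$ exists and is countable.*

Proof. We may assume that the given machine $\mathbf M$ has hypothesis space $\mathcal L$. Indeed, replace its output at $\sigma$ by the least $i\le|\sigma|$ such that $L_i$ agrees with its conjecture on $[0,|\sigma|]$, or by $0$ if there is none.

Let $m(\sigma)$ be the number of changes of index that $\mathbf M$ makes along $\sigma$. Say that $j$ *objects to* a member $L$ at $\sigma$ if
$$\mathrm{content}(\sigma)\subseteq L_j\quad\text{and}\quad L_j\cap[0,|\sigma|]\subset L\cap[0,|\sigma|].$$
Consider a text for $X$. If $X\subseteq L_j\subset L$, then $j$ objects to $L$ at all but finitely many prefixes. Otherwise it objects at only finitely many.

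Let $\mathbf M'(\sigma)=\mathbf M(\sigma)$ if $|\sigma|=1$ or no $j\le m(\sigma)$ objects to $L_{\mathbf M(\sigma)}$ at $\sigma$. In all other cases let $\mathbf M'(\sigma)=\mathbf M'(\sigma^-)$.

Whenever $\mathbf M$ converges, so does $\mathbf M'$. If the limit of $\mathbf M$ is a minimal concept of the content, the two limits agree, because $m$ is bounded and the finitely many relevant objections cease. Thus $\mathbf M'$ minimally identifies $\mathcal L$.

**Claim 2** *There is no infinite chain $\sigma_0\prec\sigma_1\prec\cdots$ of retractions of one member $L$ by $\mathbf M'$.*

Proof. The union of such a chain is a text $T$ for some $X\subseteq L$. Since $\mathbf M'$ diverges on $T$, so does $\mathbf M$, and $m(T[n])\to\infty$. At infinitely many $n$, the machine $\mathbf M'$ switches to the conjecture $L$. At each such $n$, no $j\le m(T[n])$ objects to $L$. Hence no $j$ satisfies $X\subseteq L_j\subset L$. So $X\in\mathcal D$ and $\mathbf M$ converges on $T$, a contradiction. □

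Consider the pairs $(i,\sigma)$ such that $\sigma$ is a retraction of $L_i$ by $\mathbf M'$. Put $(i,\tau)$ below $(i,\sigma)$ when $\sigma\prec\tau$. This relation is arithmetical, and it is well-founded by Claim 2. Its rank function shows that $\mathbf M'$ is $\alpha$-bounded for a recursive $\alpha$. For an arbitrary learner, the same construction gives a countable well-founded relation. ■

We next describe the optimal bound in terms of the family alone. The recursion is in the spirit of Hausdorff's difference hierarchy and of the topological analysis of mind changes in [LS06].

Fix a member $L$. Let $\mathcal A_L$ be the class of languages of which $L$ is a minimal concept, and let
$$\mathcal B_L=\{X\in\mathcal D\mid X\subseteq L,\ X\notin\mathcal A_L\}.$$
By recursion on $\gamma$, define collections $P_\gamma$ and $Q_\gamma$ of finite, possibly empty, subsets $F$ of $L$.

* $F\in P_\gamma$ iff every $X\in\mathcal B_L$ with $F\subseteq X$ has a subset in $\bigcup_{\delta<\gamma}Q_\delta$.
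* $F\in Q_\gamma$ iff every $X\in\mathcal A_L$ with $F\subseteq X$ has a subset in $P_\gamma$.

Each collection is closed under finite supersets within $L$. The nonempty sets in $P_0$ are exactly the tell-tales for $L$. Let $d(L)$ be the least $\gamma$ with $\emptyset\in Q_\gamma$, if there is one.

**Theorem 3** *Let $\mathcal L$ be an indexed family.*

*(1) If $d(L)$ exists for every member $L$, then some learner minimally identifies $\mathcal L$ and is $d(L)$-bounded at every $L$.*

*(2) Suppose no language has two different minimal concepts. If a learner minimally identifies $\mathcal L$ and is $\alpha$-bounded at $L$, then $d(L)$ exists and is at most $\alpha$.*

*Consequently, under the assumption in (2), some learner minimally identifies $\mathcal L$ iff every $d(L)$ exists, and then $u(\mathcal L)=\sup_L d(L)$.*

Proof. (1) Give each member $L$ a switch, initially in state $(\mathrm{off},d(L))$. After each datum, let $F$ be the content so far. If $F\not\subseteq L$, the switch is off from then on. Otherwise it makes one of the following transitions, if one applies.

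* From $(\mathrm{off},\gamma)$ it moves to $(\mathrm{on},\gamma)$ if $F\in P_\gamma$.
* From $(\mathrm{on},\gamma)$ it moves to $(\mathrm{off},\delta)$ for the least $\delta<\gamma$ with $F\in Q_\delta$.

Since ordinals cannot decrease forever, each switch settles on every text. While the data stay in $L$, state $(\mathrm{on},\gamma)$ implies $F\in P_\gamma$, and state $(\mathrm{off},\gamma)$ implies $F\in Q_\gamma$.

On a text for $X\in\mathcal A_L$, the final state cannot be $(\mathrm{off},\gamma)$, since the definition of $Q_\gamma$ would eventually put the content in $P_\gamma$. Likewise, on a text for $X\in\mathcal B_L$, the final state cannot be $(\mathrm{on},\gamma)$. So for $X\in\mathcal D$, the switch of $L$ ends on iff $L$ is a minimal concept of $X$.

The learner uses one fixed index for each of its conjectures. It keeps a conjectured member for as long as that member's switch is on. Otherwise it chooses the first member in $\mathcal L$ whose switch is on, or a fixed nonmember if there is none.

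Let $L_i$ be a minimal concept of $X$. Once the switches of $L_0,\dots,L_i$ have settled, any new choice is final. The learner therefore converges to a member whose switch ends on, which is a minimal concept of $X$. At each retraction of $L$, the switch of $L$ moves to some state $(\mathrm{off},\delta)$. Assigning this $\delta$ to the retraction shows that the learner is $d(L)$-bounded at $L$.

(2) Let $f$ witness that $\mathbf M$ is $\alpha$-bounded at $L$. Say that a possibly empty sequence $\sigma$ over $L$ has *budget* $\gamma$ if $f(\rho)<\gamma$ for every retraction $\rho\succ\sigma$ of $L$. We prove the following by induction on $\gamma$, for all $\sigma$ with budget $\gamma$.

* (i) If $\mathbf M$ conjectures $L$ at $\sigma$, then $\mathrm{content}(\sigma)\in P_\gamma$.
* (ii) $\mathrm{content}(\sigma)\in Q_\gamma$.

For (i), let $\mathrm{content}(\sigma)\subseteq X\in\mathcal B_L$, and extend $\sigma$ to a text for $X$. On this text $\mathbf M$ makes a retraction $\rho\succ\sigma$ of $L$. The sequence $\rho$ has budget $f(\rho)<\gamma$. By induction, its content is a subset of $X$ in $Q_{f(\rho)}$.

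For (ii), let $\mathrm{content}(\sigma)\subseteq X\in\mathcal A_L$, and extend $\sigma$ to a text for $X$. By uniqueness of minimal concepts, $\mathbf M$ conjectures $L$ at some prefix $\tau\succeq\sigma$. This prefix has budget $\gamma$. By (i), its content is a subset of $X$ in $P_\gamma$.

The empty sequence has budget $\alpha$, so $\emptyset\in Q_\alpha$. The final assertion follows from (1), (2) and Theorem 2. ■

By Theorem 2, if $u_{\mathrm{eff}}(\mathcal L)$ exists, then $u(\mathcal L)\le u_{\mathrm{eff}}(\mathcal L)<\omega_1^{\mathrm{CK}}$. There is no other constraint on these two ordinals.

**Theorem 4** *For all recursive ordinals $\beta\le\alpha$ there is an indexed family $\mathcal L$ with $u(\mathcal L)=\beta$ and $u_{\mathrm{eff}}(\mathcal L)=\alpha$. The bound $\alpha$ is attained by a machine with hypothesis space $\mathcal L$. No machine attains a smaller bound with any hypothesis space, indexed or not.*

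Proof. We first construct a family $\mathcal F(\alpha,C)$, called a *block*. Represent the ordinals below $\alpha$ by a recursive well-ordering of a recursive set.

A *node* is a finite sequence
$$p=((\gamma_1,j_1,m_1),\dots,(\gamma_r,j_r,m_r)),\qquad \alpha>\gamma_1>\dots>\gamma_r,\quad j_t,m_t\in N.$$
Its *height* is $\gamma_r$. The empty node $\epsilon$ has height $\alpha$. An *address* is a pair $\pi=(p,\gamma)$, where $p$ is a node and $\gamma$ is less than its height. We write $\pi[j,m]$ for the node obtained by appending $(\gamma,j,m)$ to $p$.

The *points* of the block are distinct numbers that effectively code the symbols
$$*,\qquad a(\pi,j),\qquad b_{\pi[j,m]},\qquad c(\pi,j,s).$$
Points of the last three kinds have address $\pi=(p,\gamma)$ and *level* $\gamma$. Let $U$ consist of $*$, the $a$-points and the $b$-points.

The parameter $C$ is a recursive set of $c$-points. Put $K_\epsilon=\emptyset$ and, for $\pi=(p,\gamma)$,
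$$K_{\pi[j,m]}=K_p\cup\{a(\pi,j')\mid j'\le j\}\cup\{b_{\pi[j,m']}\mid m'\ge m\}\cup\bigl(C\cap\{c(\pi,j,s)\mid s\in N\}\bigr).$$
The members of $\mathcal F(\alpha,C)$ are $U$ and the $K_q$ with $q\ne\epsilon$. They form an indexed family, uniformly in $C$. Because of the point $*$, no $K_q$ includes $U$.

The definition gives the following fact.

(†) If $K_q$ contains a point with address $\pi=(p,\gamma)$, then $q$ extends some node $\pi[j,m]$. The points of $K_q$ of level at least $\gamma$ form $K_{\pi[j,m]}$, and those of level greater than $\gamma$ form $K_p$.

In particular, $b_r\in K_q$ implies $K_r\subseteq K_q$.

Call a language $X$ *coherent* if each of its finite subsets lies in some $K_q$. Call it *anchored at $q$* if $b_q\in X\subseteq K_q$. Call it *loose* if it is coherent but not anchored at any node.

**Claim 3** *(1) If $X$ is coherent, its points of least level share one address $\pi=(p,\gamma)$, and its other points lie in $K_p$. We call $\pi$ the last address of $X$, and $\gamma$ its level.*

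*(2) A coherent $X$ is anchored iff it contains a $b$-point with its last address. It is then anchored at exactly one node.*

*(3) If $X$ is anchored at $q$, then $K_q$ is a minimal concept of $X$, and $\{b_q\}$ is a tell-tale for $K_q$. If $X$ is not anchored, no $K_q$ is a minimal concept of $X$.*

Proof. (1) A coherent $X$ does not contain $*$. Choose $x\in X$ of least level. For each $y\in X$, apply (†) to a $K_q$ containing $x$ and $y$.

(2) Suppose $X$ is anchored at $\pi[j,m]$. Then $b_{\pi[j,m]}$ has least level in $X$, so $\pi$ is the last address. All $b$-points of $X$ at $\pi$ have the form $b_{\pi[j,m']}$ with $m'\ge m$. Thus $X$ determines $j$ and $m$.

Conversely, let $\pi$ be the last address, and choose $b_{\pi[j,m]}\in X$ with $m$ least. By coherence and (†), each $y\in X$ lies in some $K_{\pi[j,m']}$ with $m'\le m$. By the choice of $m$, it lies in $K_{\pi[j,m]}$.

(3) The first assertion holds because every $K_r$ containing $b_q$ includes $K_q$, and $U\not\subseteq K_q$. An incoherent $X$ lies in no $K_q$. If $X$ is loose with last address $\pi$ and $X\subseteq K_q$, then (†) and (2) give $j,m$ with
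$$X\subseteq K_{\pi[j,m+1]}\subset K_{\pi[j,m]}\subseteq K_q.\qquad\square$$

**Claim 4** *An $\alpha$-bounded machine minimally identifies $\mathcal F(\alpha,C)$, with the block as hypothesis space. The machine is obtained uniformly from a decision procedure for $C$.*

Proof. Conjecture $K_q$ if the content is anchored at $q$, and $U$ if it is not anchored. Use a fixed index for each conjecture. This is effective, since only the $b$-points of the content need to be tested.

Consider a text for $X\in\mathcal D$. If $X$ is anchored at $q$, the machine converges to $K_q$ once $b_q$ appears. Otherwise the minimal concept of $X$ is $U$, by Claim 3(3). If $X$ is incoherent, the content is eventually incoherent. If $X$ is loose, the content is loose once a point with the last address of $X$ has appeared. In both cases the machine converges to $U$.

The machine never retracts $K_q$, because content anchored at $q$ remains so while the data stay in $K_q$.

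At a retraction $\sigma$ of $U$ the content is anchored. Let $f(\sigma)<\alpha$ be its level. Suppose $\tau\succ\sigma$ is another retraction of $U$. Then $\mathrm{content}(\tau^-)$ is coherent, being a subset of an anchored set, and is therefore loose. It includes $\mathrm{content}(\sigma)$, so it contains a $b$-point of level $f(\sigma)$. By Claim 3(1) and (2), its level is less than $f(\sigma)$. Hence $f(\tau)<f(\sigma)$. □

Call a pair $(\pi,j)$ *clean* if $C$ contains no point $c(\pi,j,s)$.

**Claim 5** *Suppose that for each $\pi$ at most one pair $(\pi,j)$ is clean. Then some non-U-shaped learner minimally identifies $\mathcal F(\alpha,C)$.*

Proof. By the noneffective version of Theorem 1, it suffices to show that each $X\in\mathcal D$ includes a tell-tale for one of its minimal concepts. Claim 3 handles anchored $X$. In the other cases $U$ is the minimal concept, and so $X\subseteq U$. If $X$ is incoherent, a nonempty finite subset lying in no $K_q$ is a tell-tale for $U$.

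Let $X$ be loose with last address $\pi$. All its points at $\pi$ are $a$-points. If there are finitely many, take $a(\pi,j_0)\in X$ with $j_0$ largest. Every $K_q$ containing this point includes $X$, so it is not a subset of $U$.

If there are infinitely many, take $a(\pi,j_0)\in X$ such that no $(\pi,j)$ with $j\ge j_0$ is clean. Every $K_q$ containing this point contains a $c$-point, so again it is not a subset of $U$. In either case $\{a(\pi,j_0)\}$ is a tell-tale for $U$. □

For the lower bounds, put
$$K^\circ_p=K_p\cap U,\qquad X_\pi=K^\circ_p\cup\{a(\pi,j)\mid j\in N\}\quad\text{for }\pi=(p,\gamma).$$
These sets are uniformly recursive and do not depend on $C$. The only member of the block that includes $X_\pi$ is $U$.

Given a partial function $\varphi$ on SEQ, define sequences $\rho_p$ and $\tau_\pi$ as follows. Here "first" refers to a fixed effective enumeration of SEQ.

* $\rho_\epsilon$ is the empty sequence.
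* For $\pi=(p,\gamma)$, $\tau_\pi$ is the first $\tau\succeq\rho_p$ that is stabilizing for $\varphi$ on $X_\pi$.
* For $q=\pi[j,m]$, $\rho_q$ is the first $\rho\succeq\tau_\pi$ that is stabilizing for $\varphi$ on $K^\circ_q$.

A sequence is undefined if its predecessor is undefined or no suitable extension exists. When $\tau_\pi$ is defined, let $h_\varphi(\pi)$ be the least $j$ such that $\tau_\pi$ is over $K^\circ_{\pi[j,0]}$. The partial function $h_\varphi$ does not depend on $C$.

**Claim 6** *Let $\mathbf M$ minimally identify $\mathcal F(\alpha,C)$. Suppose that whenever $h_{\mathbf M}(\pi)$ is defined, some $(\pi,j)$ with $j\ge h_{\mathbf M}(\pi)$ is clean. Then $\mathbf M$ is not $\delta$-bounded at $U$ for any $\delta<\alpha$.*

Proof. Let $f$ be any assignment of ordinals to the retractions of $U$ that decreases under proper extension. We prove the following by induction on $\gamma$.

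> If $K_p\subseteq U$, $\rho_p$ is defined, and $\gamma$ is less than the height of $p$, then some retraction $\sigma\succ\rho_p$ of $U$ has $f(\sigma)\ge\gamma$.

Let $\pi=(p,\gamma)$. The sequence $\rho_p$ is over $X_\pi$. By Proposition 1, $\tau_\pi$ exists and $\mathbf M$ conjectures $U$ there. Choose a clean $(\pi,j)$ with $j\ge h_{\mathbf M}(\pi)$, and put $q=\pi[j,0]$. Then $K_q=K^\circ_q\subset U$, and $\tau_\pi$ is over $K_q$.

By Proposition 1 again, $\rho_q$ exists and $\mathbf M$ conjectures $K_q$ there. So there is a retraction $\sigma$ of $U$ with $\tau_\pi\prec\sigma\preceq\rho_q$. The node $q$ has height $\gamma$. By induction, for each $\gamma'<\gamma$ some retraction of $U$ properly extending $\rho_q$ has value at least $\gamma'$. Hence $f(\sigma)>\gamma'$ for all $\gamma'<\gamma$, which gives $f(\sigma)\ge\gamma$.

Taking $p=\epsilon$ and $\gamma=\delta$ proves the claim. □

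We now assemble $\mathcal L$. It consists of a block $\mathcal F(\beta,\emptyset)$ and blocks $\mathcal F(\alpha,C_e)$ for $e\in N$, placed effectively on pairwise disjoint sets of points. The sets $C_e$ remain to be chosen.

Let $h_e$ be the function $h_{\varphi_e}$ for the $e$-th of the latter blocks. Being stabilizing for $\varphi_e$ on $X_\pi$ or on $K^\circ_q$ is a uniformly $\Pi^0_1$ condition. Thus $h_e(\pi)$ is partial recursive in the halting problem, uniformly in $e$ and $\pi$. So for some recursive $R$,
$$h_e(\pi)=y\iff(\exists t)(\forall s)R(e,\pi,y,t,s).$$
Use a one-one effective coding of finite tuples in which a code is at least as large as its first entry. Let $V(e,\pi,j)$ say that $j$ codes a tuple $(y,t,s_0,\dots,s_{t-1})$ such that

* $(\forall s)R(e,\pi,y,t,s)$, and
* for each $k<t$, $s_k$ is the least $s$ for which $R(e,\pi,y,k,s)$ fails.

If $h_e(\pi)$ is defined, exactly one $j$ satisfies $V(e,\pi,j)$, and this $j$ is at least $h_e(\pi)$. Otherwise no $j$ does. The predicate $V$ is $\Pi^0_1$, so it has the form $(\forall s)R'(e,\pi,j,s)$ with $R'$ recursive. Put
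$$C_e=\{c(\pi,j,s)\mid\neg R'(e,\pi,j,s)\}.$$
These sets are uniformly recursive, so $\mathcal L$ is an indexed family. In block $e$, the pair $(\pi,j)$ is clean iff $V(e,\pi,j)$ holds.

A language has a minimal concept within $\mathcal L$ iff it has one within some block, and its minimal concepts are then those within that block. A learner that minimally identifies $\mathcal L$ therefore minimally identifies each block. Conversely, learners for the blocks can be combined by letting the first datum select the block. This creates no new retractions.

By Claim 4, an $\alpha$-bounded machine with hypothesis space $\mathcal L$ minimally identifies $\mathcal L$. Any machine that minimally identifies $\mathcal L$ is some $\varphi_e$. Claim 6, applied to block $e$, shows that it has no smaller bound, whatever its hypothesis space. Thus $u_{\mathrm{eff}}(\mathcal L)=\alpha$.

Using Claim 4 on $\mathcal F(\beta,\emptyset)$ and Claim 5 on all other blocks gives $u(\mathcal L)\le\beta$. In $\mathcal F(\beta,\emptyset)$ every pair is clean, so Claim 6 applies there to every successful learner. Thus $u(\mathcal L)=\beta$. ■

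The case $\beta=0<\alpha$ gives a failure of reliability that is due to computability alone. By Theorem 1, such a family has a reliable learner without U-shapes. Machines can identify its minimal concepts too, but none does so with a bound below $\alpha$ on its U-shapes.
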